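# WHEN CAN BM TENSOR REPRESENTATIONS BE RECOVERED EFFICIENTLY?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Bhattacharya–Mesner (BM) decomposition writes an $N\times N\times N$ tensor as a sum of $r$ products of three pairwise factors. Parameter counting limits identifiability to about $N/3$ terms, but does not say when the terms can be computed. We study this question for factors with independent bounded entries. If the entries have nonzero mean, as positive factors do, a polynomial-time algorithm recovers every component to any inverse-polynomial accuracy for $r\le N/\operatorname{polylog}N$. If they are symmetric about zero and bounded away from it, recovery is possible for $r\le\sqrt N/\operatorname{polylog}N$. A low-degree lower bound matches this second exponent. For $r\ge N^{1/2+\epsilon}$, polynomials of degree $N^{\Omega(\epsilon)}$ cannot estimate the second moments of the components, even where the tensor determines them.

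## 1 INTRODUCTION

An identifiable latent representation is useful only if it can also be computed. For the canonical polyadic (CP) decomposition, uniqueness theorems are accompanied by algorithms and by evidence about where algorithms stop (Leurgans et al., 1993; Ma et al., 2016; Wein, 2023). We develop the corresponding theory for the BM decomposition

$$X=\sum_{t=1}^rT_t,\qquad T_t(i,j,k)=A_{itk}B_{ijt}C_{tjk}.\tag{1}$$

Tian et al. (2025) fit (1) to video by alternating least squares (ALS). Anonymous (2026) determines the rescalings that preserve each $T_t$, shows that generic local identifiability requires $r\le N/3+O(1)$, and gives recovery formulas for $r=1$. In that paper's experiments, ALS from broad initializations typically misses the fitting tolerance already at $r=2$. To our knowledge, no efficient algorithm has been proved to recover several BM components.

Our main result is that random factors with nonzero mean can be recovered in polynomial time up to a polylogarithmic factor from the ceiling $N/3$. Symmetric factors behave differently. We recover them up to roughly $\sqrt N$ terms and prove a low-degree barrier beyond that point. Both algorithms first compute rough proxies for the factors and then use them as instrumental variables in an alternating regression.

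The results concern fully observed, noiseless tensors with random factors. Algorithms use real arithmetic and singular value decompositions.

## 2 RANDOM BM TENSORS AND INSTRUMENTS

Fix a known law $\nu$ with bounded support, mean $\mu$, and variance one. All factor entries are independent with law $\nu$. An algorithm *recovers the components to accuracy $\varepsilon$* if it outputs $\widehat T_1,\dots,\widehat T_r$ with $\max_t\|\widehat T_{\pi(t)}-T_t\|_\infty\le\varepsilon$ for some permutation $\pi$.

Regard the $3N$ indices as vertices of a complete tripartite graph, whose triangles are the cells of $X$. Each edge $uv$ carries a vector $z_{uv}\in\mathbb R^r$. According to its type, this is $a_{ik}=A_{i\cdot k}$, $b_{ij}=B_{ij\cdot}$, or $c_{jk}=C_{\cdot jk}$. With $\odot$ denoting the entrywise product,

$$X_{ijk}=a_{ik}\cdot(b_{ij}\odot c_{jk}).$$

The centered vectors are $\alpha=a-\mu\mathbf1$, $\beta=b-\mu\mathbf1$, and $\gamma=c-\mu\mathbf1$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm, and set

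$$n=\lfloor N/\log^5N\rfloor,\qquad \rho=\sqrt{r/n}.$$

An event has *overwhelming probability* if it fails with probability $\exp(-\Omega(\log^4N))$. We write $U\prec V$, or $U=O_\prec(V)$, if $|U|\le(\log N)^{O(1)}V$ with overwhelming probability. For matrices this refers to the operator norm. The absolute constant $C_0$ below is chosen so that $\rho$ times any of these logarithmic factors tends to zero.

**Definition 1.** *Reserve a set of vertices, called a core, and condition on its internal edges. Give each outside vertex $u$ under consideration a bounded number of private companion vertices. Let $\omega_u$ collect the edges from $u$ and its companions to the core.*

*An* instrument *for one edge type is a vector $f_{uv}\in\mathbb R^r$ of norm $N^{O(1)}$, given by a fixed function of $\omega_u$, $\omega_v$, and the edges between the two groups of vertices. Put $F_u=\mathbb E[f_{uv}z_{uv}^\top\mid\omega_u]$ and $\bar F=\mathbb EF_u$. For either endpoint $u$ and all fixed unit vectors $x,y$, we require*

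$$\mathbb E[f_{uv}\mid\omega_u]=0,\qquad x\cdot f_{uv}\prec1,\qquad x^\top(F_u-\bar F)y\prec n^{-1/2}.\tag{2}$$

*The instrument is* aligned *if $\bar F_{ss}-1\prec\rho$ and $\bar F_{st}\prec1/n$ for $s\ne t$.*

An aligned instrument need not be close to $z_{uv}$. Its purpose is to have each coordinate correlated with one component only.

## 3 RECOVERY NEAR THE PARAMETER-COUNT CEILING

**Theorem 2.** *Suppose $\mu\ne0$, and fix $d>0$. For all large $N$ and all $r\le N/(\log N)^{C_0}$, a randomized polynomial-time algorithm given $X$ and $r$ recovers the components to accuracy $N^{-d}$ with overwhelming probability.*

When $\nu$ has a density and $r>N^3/(3N^2-3N+1)$, the decomposition almost surely lies in a continuous family of inequivalent decompositions (Anonymous, 2026, Proposition 4). Theorem 2 therefore comes within a polylogarithmic factor of the largest range in which the components could be determined. It follows from two propositions.

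**Proposition 3.** *Under the hypotheses of Theorem 2, one can construct in polynomial time $P\le\log^3N$ aligned instruments of prescribed types on disjoint cores, with overwhelming probability. The construction uses $O((P+\log N)n)$ vertices, and the instruments are computable from $X$.*

*Proof sketch.* After centering, each slice is a rank-$r$ matrix plus noise of relative norm $O_\prec(\rho)$. It reveals its edge vectors up to a rotation. A second singular value decomposition synchronizes these rotations. Third moments then implement entrywise squaring in the true coordinates with error $O_\prec(1/n)$, and repeated squaring finds the coordinate axes. See Appendix B. □

**Proposition 4.** *Let $r\le N/(\log N)^{C_0}$ and fix $d>0$. Given $O(\log^2N)$ aligned instruments of each type on disjoint cores, the components can be recovered to accuracy $N^{-d}$ on an $n\times n\times n$ subtensor of unused vertices, in polynomial time and with overwhelming probability.*

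*Proof sketch.* With instruments $f,g$ of types $b,c$, update

$$\widehat a_{ik}\leftarrow\widehat a_{ik}+\operatorname{avg}_j\,(f_{ij}\odot g_{jk})\big(X_{ijk}-\widehat a_{ik}\cdot(\widehat b_{ij}\odot\widehat c_{jk})\big),\tag{3}$$

using a fresh block of $n$ vertices $j$, and cycle through the types. Each estimate is a linear function of its own edge vector. To first order, the propagated error is a rescaling that leaves the components unchanged. The remaining error contracts by a factor $O_\prec(\rho)$. See Appendix C. □

## 4 A SQUARE-ROOT THRESHOLD FOR SYMMETRIC FACTORS

When $\mu=0$, the low-rank part of a slice disappears. The entrywise product of two slices still has one, but its relative noise is $O_\prec(r/\sqrt n)$.

**Theorem 5.** *Suppose $\nu$ is symmetric about zero and its support avoids zero. The conclusion of Theorem 2 holds for $r\le\sqrt N/(\log N)^{C_0}$.*

*Proof sketch.* Products of slices reveal the signs of all factor entries, up to component-preserving sign changes. These signs are aligned instruments. See Appendix D. □

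A lower bound needs a target that is unchanged by relabeling and rescaling. For cells $\tau,\tau'$ with no common vertex, let

$$\Theta=\sum_{t=1}^rT_t(\tau)T_t(\tau').$$

For symmetric $\nu$, the estimator zero has mean squared error $r$, and $X_\tau X_{\tau'}/r$ has mean squared error $r-1$. In the range of Theorem 5, the recovered components, clipped to their possible range, give error $o(1)$.

**Theorem 6.** *Suppose $\nu$ is symmetric about zero. There is $C_1=C_1(\nu)$ with the following property. If $D\ge1$ and $\delta:=(C_1D)^{C_1}N^{1/4}r^{-1/2}\le1/4$, then every polynomial $f$ of degree at most $D$ satisfies*

$$\mathbb E\big(f(X)-\Theta\big)^2\ge r-1-20\delta.$$

*Proof sketch.* The correlation of $f$ with $\Theta$ is controlled by joint cumulants of one component. The cells in a nonzero cumulant can be glued into a closed surface. By Euler's formula, each additional vertex requires two additional cells, so it contributes a factor $N/r^2$. See Appendix E. □

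An auxiliary fact, proved in Appendix F, shows that this failure is not caused by a lack of information.

**Proposition 7.** *If $\nu$ has a density and $r\le N/(\log N)^{C_0}$ with $N$ large, then $\{T_1,\dots,T_r\}$ is almost surely a function of $X$.*

## 5 RELATED WORK

**BM decompositions.** The product was introduced by Mesner & Bhattacharya (1990), and its rank was studied by Gnang & Filmus (2020). Tian et al. (2025) analyze the convergence of regularized ALS, without a guarantee of recovering planted components. Anonymous (2026) supplies the gauge group and the local certificate that we use. The pairwise interaction tensors recovered by Chen et al. (2013) are sums of pairwise functions, whereas our terms are products.

**Algorithms.** Equation (1) is a rank-$r$ completion problem for a tensor of side $N^2$, observed at $N^3$ structured positions. The completion guarantee of Potechin & Steurer (2017) would require about $rN^3$ random positions. We borrow several devices from other problems. Our synchronization resembles the common-lines method of Singer & Shkolnisky (2011). Repeated squaring is the tensor power method (Anandkumar et al., 2014), and Gaussian contractions are used by Ma et al. (2016). Fresh samples are standard in analyses of alternating minimization (Jain et al., 2013), and instrumental variables are classical in econometrics.

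**Low-degree bounds.** Schramm & Wein (2022) introduced cumulant bounds for estimation under independent noise. Wein (2023) treats noiseless CP decomposition by inverting a triangular map to orthogonal coefficients. We follow that strategy, using operator norms of cumulant tensors to control the inverse. De & Kunisky (2026) use cumulant supports to study low-degree testing of normalized sums against their Gaussian limits.

## 6 DISCUSSION AND CONCLUSION

For random BM tensors, a nonzero factor mean permits efficient recovery almost up to the parameter-count ceiling. Symmetric factors meet a low-degree barrier at $\sqrt N$ terms while remaining identifiable far beyond it.

Theorem 6 is evidence of hardness and does not exclude every polynomial-time algorithm. We have not shown that low-degree polynomials themselves succeed below $\sqrt N$. The logarithmic losses and running times are not optimized, and we make no claim of practical efficiency. Recovery at $r=cN$, and recovery for mean-zero laws outside Theorem 5, remain open.

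## A PROBABILISTIC TOOLS

Besides Hoeffding's inequality, we use four standard facts.

1. **Matrix Bernstein** (Tropp, 2012). Independent centered matrices of polynomial size with $\|Z_j\|\le K$ satisfy
$$\Big\|\sum Z_j\Big\|\prec K+\Big\|\sum\mathbb EZ_jZ_j^\top\Big\|^{1/2}+\Big\|\sum\mathbb EZ_j^\top Z_j\Big\|^{1/2}.$$

2. **Perturbation** (Wedin, 1972). A perturbation of norm $\varepsilon$ moves a leading singular subspace by $O(\varepsilon/\text{gap})$. In particular, suppose $U,V$ have $r$ orthonormal columns and $\|M-UV^\top\|\le\varepsilon$. Then the top $r$ left and right singular vectors of $M$ are within $O(\varepsilon)$ of $UO$ and $VO$, for one orthogonal matrix $O$.

3. **Hypercontractivity** (Mossel et al., 2010). A polynomial $p$ of bounded degree in independent variables of law $\nu$ satisfies $p-\mathbb Ep\prec\sqrt{\operatorname{Var}p}$.

4. **Gaussian starts.** Let $u$ be centered Gaussian with covariance $I_r+o(1)$. For each $t$, with probability at least $N^{-O(1)}$ we have $|u_t|\ge20\sqrt{\log N}$ and $\max_{s\ne t}|u_s|\le|u_t|/2$. This follows by conditioning on $u_t$.

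We apply concentration inequalities conditionally and after truncating summands at their $\prec$ bounds. Summands have crude bounds $N^{O(1)}$, so truncation changes conditional means and variances negligibly. By Markov's inequality, this costs a factor $N^{O(1)}$ in failure probability.

## B CONSTRUCTION OF ALIGNED INSTRUMENTS

This appendix proves Proposition 3. A *frame* is a matrix of top $r$ singular vectors, multiplied by $\sqrt n$.

### B.1 Synchronizing slices

Reserve a core $I_0\cup J_0\cup K_0$ with $n$ vertices per mode, and let $\Pi=I-\mathbf1\mathbf1^\top/n$. For $i\in I_0$,

$$X_{ijk}=\mu\,b_{ij}\cdot a_{ik}+(a_{ik}\odot b_{ij})\cdot\gamma_{jk}.\tag{4}$$

Given $a$ and $b$, the last terms are independent, centered, and $O_\prec(\sqrt r)$. They form a matrix of norm $O_\prec(\rho n)$.

Let $\mathsf B_i,\mathsf A_i$ have rows $\beta_{ij},\alpha_{ik}$. Their singular values are $\sqrt n(1+O_\prec(\rho))$, and multiplication by $\Pi$ changes them by $O_\prec(\sqrt r)$. Hence

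$$\mu^{-1}\Pi X_{i\cdot\cdot}\Pi=\mathsf B_i\mathsf A_i^\top+O_\prec(\rho n).$$

The left frame of this matrix is $P_i=\mathsf B_iO_i+O_\prec(\rho\sqrt n)$, with $O_i$ orthogonal. Similarly, the slice at $j\in J_0$ has left and right frames

$$P'_j=\mathsf B'_jO'_j+O_\prec(\rho\sqrt n),\qquad V_j=\mathsf C_jO'_j+O_\prec(\rho\sqrt n),\qquad V_j^\top\mathbf1=0.$$

Here $\mathsf B'_j$ has rows $\beta_{ij}$ and $\mathsf C_j$ has rows $\gamma_{jk}$.

Form the block matrix whose $(i,j)$ block is the outer product of row $j$ of $P_i$ and row $i$ of $P'_j$. For any vectors $u_{ij},v_{ij}$, Cauchy–Schwarz gives

$$\|(u_{ij}v_{ij}^\top)_{ij}\|\le\max_i\|(u_{ij})_j\|\,\max_j\|(v_{ij})_i\|.$$

Our block matrix is therefore within $O_\prec(\rho n)$ of $(O_i^\top\beta_{ij}\beta_{ij}^\top O'_j)_{ij}$. By matrix Bernstein, with variance $O(nr)$, it is also within $O_\prec(\rho n)$ of $(O_i^\top O'_j)_{ij}$. The latter has rank $r$, and its nonzero singular values all equal $n$.

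The right frame, cut into $r\times r$ blocks $R_j$, thus satisfies

$$\sum_jR_j^\top R_j=nI,\qquad\|(R_j-O_j'^\top O)_j\|\prec\rho\sqrt n$$

for some orthogonal $O$. Let $v_{jl}$, $l\in K_0$, be the rows of $V_jR_j$, and put $G_j=R_j^\top V_j^\top\mathsf C_j/n$. Then

$$\operatorname{avg}_jG_j=O^\top+O_\prec(\rho),\qquad|G_j^\top x|\le2|R_jx|\quad\text{for all }x.\tag{5}$$

Condition on a core with these properties.

### B.2 An instrument in an unknown basis

For an outside vertex $i$ with companion $i^-$, and for $j\in J_0$, define

$$q_{ij}=\frac1{\mu n}\sum_{l\in K_0}v_{jl}(X_{ijl}-X_{i^-jl})=G_j(\beta_{ij}-\beta_{i^-j})+e_{ij}-e_{i^-j},$$

where

$$e_{ij}=\frac1{\mu n}\sum_lv_{jl}\,\big(\alpha_{il}\cdot(b_{ij}\odot c_{jl})\big).$$

Let $\widetilde q_{ij}$ be $q_{ij}$ minus its average over $j$. For an outside vertex $k$, set

$$p_{ik}=\frac1{\mu n}\sum_{j\in J_0}\widetilde q_{ij}X_{ijk},\qquad f_{ik}=p_{ik}-p_{ik'}-p_{i'k}+p_{i'k'}.$$

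Here $i',k'$ are further companions, and $i'$ has its own $(i')^-$. We verify (2).

*Centering.* We have $p_{ik}=M_{ik}a_{ik}$, where $M_{ik}$ depends only on edges to the core. For $u\in\{i,k\}$, it follows that $\mathbb E[f_{ik}\mid\omega_u,a_{ik}]=\mathbb E[M_{ik}\mid\omega_u]\alpha_{ik}$. This proves the first condition. Since $\mathbb E[q_{ij}b_{ij'}^\top]=G_j1_{j=j'}$, it also gives

$$F_i=\frac1n\sum_j\widetilde q_{ij}\beta_{ij}^\top,\qquad F_k=\frac{1-1/n}{\mu n}\sum_jG_j\operatorname{diag}(c_{jk}).$$

In particular, $\bar F=(1-1/n)\operatorname{avg}_jG_j=O^\top+O_\prec(\rho)$.

*Size.* Fix unit vectors $x,y$, and put $\phi_j=x\cdot q_{ij}$ and $\widetilde\phi=\Pi\phi$. Hoeffding's inequality gives $x\cdot e_{ij}\prec\rho|R_jx|$ and $\phi_j\prec|R_jx|$. Thus $|\widetilde\phi|\le|\phi|\prec\sqrt n$.

Substitute (4) into $x\cdot(p_{ik}-p_{ik'})$. Its first term contributes

$$\Big(\frac1n\sum_j\widetilde\phi_j\beta_{ij}\Big)\cdot(\alpha_{ik}-\alpha_{ik'})\prec1.$$

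Its second term contributes $O_\prec(\sqrt r|\phi|/n)=O_\prec(\rho)$. The same bounds hold for $i'$, so $x\cdot f_{ik}\prec1$.

*Concentration.* The third condition for $F_k$ follows from (5) and Hoeffding's inequality. For $F_i$, put $\psi_j=y\cdot\beta_{ij}$. Since $\operatorname{avg}_j\psi_j\prec n^{-1/2}$,

$$x^\top F_iy=\operatorname{avg}_j\phi_j\psi_j+O_\prec(n^{-1/2}).$$

The terms involving $G_j$ are independent over $j$ and contribute $x^\top\bar Fy+O_\prec(n^{-1/2})$. The terms $e_{ij}$ contribute

$$\frac1{\mu n^2}\sum_l\alpha_{il}\cdot h_l,\qquad h_l=\sum_j(x\cdot v_{jl})\,\psi_j\,b_{ij}\odot c_{jl}.$$

Let $s_l^2=\sum_j(x\cdot v_{jl})^2$, so that $\sum_ls_l^2=n^2$. As $\mathbb E[\psi_jb_{ij}]=y$, we have $|\mathbb Eh_l|=O(\sqrt n\,s_l)$ and $|h_l-\mathbb Eh_l|\prec\sqrt r\,s_l$. The $\alpha_{il}$ are independent of the $h_l$, so the displayed contribution is $O_\prec(n^{-1/2})$. The terms $e_{i^-j}$ are treated identically, with $\mathbb Eh_l=0$.

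Thus $f$ is an instrument whose $\bar F$ is within $O_\prec(\rho)$ of an orthogonal matrix. The other edge types are symmetric.

### B.3 Accurate moments

Take such instruments $f,f',f''$ of types $a,b,c$, with disjoint cores and companions. They may be multiplied by fixed matrices within $O_\prec(\rho)$ of orthogonal ones. Put $Y=X-r\mu^3$. Averaging over a fresh block with $n$ vertices per mode, define

$$\mathcal T=\operatorname{avg}_{ijk}Y_{ijk}\,f_{ik}\otimes f'_{ij}\otimes f''_{jk},\qquad\mathcal M'=\mu^{-1}\operatorname{avg}_{ijk}Y_{ijk}\,f_{ik}f_{ij}'^\top.$$

**Lemma 8.** *For fixed unit vectors $x,y,y'$,*

$$\mathcal T(x,y,y')=\sum_t(\bar F^\top x)_t(\bar F'^\top y)_t(\bar F''^\top y')_t+O_\prec(1/n).$$

*Moreover, $\mathcal M'=\bar F(I+E)\bar F'^\top$, where every entry of $E$ is $O_\prec(1/n)$.*

*Proof.* For $\mathcal M'$, test against $x=\bar F^{-\top}e_s$ and $y=\bar F'^{-\top}e_t$. The pairs $(a,f)$, $(b,f')$, and $(c,f'')$ are independent, which gives the stated expectations.

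Let $h$ be one summand. Let $V_m$ be the largest variance of its conditional expectation given the data at $m$ of its vertices, including the edges between their groups. Counting pairs of cells by their shared vertices bounds the variance of the average by

$$O(V_1/n+V_2/n^2+V_3/n^3).$$

Since $Y_{ijk}\prec\sqrt r$, we have $V_3\prec r$.

For $m\le2$, the constant $r\mu^3$ drops out by centering. The conditional expectation is then the sum of the entries of a product of three vectors, one per edge. The edge carrying $f$ supplies $\bar F^\top x$, $F_u^\top x$, or $(x\cdot f)a$, according as zero, one, or two of its endpoints are conditioned on. The other instruments behave likewise. In $\mathcal M'$, the edge without an instrument supplies $\mathbf1$, or $c/\mu$ if both its endpoints are conditioned on.

By (2), $|F_u^\top x|\prec1$. For $m=1$, replace $F_u$ by $\bar F$ in one instrument at a time. By independence and (2), each replacement costs $O_\prec(n^{-1/2})$. Hence $V_1\prec1/n$.

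For $m=2$, Cauchy–Schwarz gives $O_\prec(1)$ in all cases except two for $\mathcal M'$. These have the form

$$(y\cdot f')\,x^\top F_ib_{ij}=(y\cdot f')\big((b_{ij})_s+O_\prec(\rho)\big)\prec1.$$

Hence $V_2\prec1$. The total variance is $O_\prec(n^{-2})$. The averages are polynomials of bounded degree, so hypercontractivity completes the proof. □

Call a matrix *small* if all its entries are $O_\prec(1/n)$. Since $r/n=\rho^2$, a Neumann series shows that $(I+E)^{-1}-I$ is small whenever $E$ is.

### B.4 Finding the coordinate axes

Define $\mathcal M''$ like $\mathcal M'$, with $f''$ in place of $f'$. Given $y$, compute

$$y^+=\mathcal M'^{-1}\,\mathcal T\big(\,\cdot\,,y,\mathcal M''^{-1}\mathcal M'y\big),$$

using a fresh block for $\mathcal T$. Write $u=\bar F'^\top y$ and $u^+=\bar F'^\top y^+$. Lemma 8 gives

$$u^+=(I+E_1)\big(u\odot(I+E_2)u+e\big),$$

with $E_1,E_2$ small and $|e|_\infty\prec|u|^2/n$. Therefore

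$$|u^+-u\odot u|_\infty\prec|u|_\infty|u|_1/n.\tag{6}$$

Let $\lambda$ be the ratio of the second largest to the largest absolute coordinate of $u$. Then $|u|_1\le(1+r\lambda)|u|_\infty$. If $\lambda\le1/2$, equation (6) shows that the same coordinate dominates $u^+$ and is positive there. It also gives

$$\lambda^+\le\tfrac23\lambda+O_\prec(1/n).$$

Iterate $y\leftarrow y^+/|y^+|$ from $N^{O(1)}$ Gaussian starts, sharing the fresh block of each round among all starts. By Fact 4, every coordinate dominates some start with $\lambda\le1/2$.

After $O(\log N)$ rounds, retain the unit vectors $y$ with $|y^+|\ge0.95$. The starts just described pass this test. Conversely, (6) gives $|u^+|\le(1+o(1))|u|_\infty|u|$. Every retained vector therefore has $|u|_\infty\ge0.9|u|$, which forces $\lambda\le1/2$.

After $O(\log N)$ more rounds, all retained vectors have $\lambda\prec1/n$. Group vectors whose inner product exceeds $1/2$, and take one from each group as a row of a matrix $R$. After a relabeling of the components, $Rf'$ is aligned.

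For any further instrument $\widetilde f$ from B.2, form its matrix $\mathcal M$ against an aligned instrument of another type. By Lemma 8, $\mathcal M^{-1}\widetilde f$ is aligned with the same labels. This handles types $a$ and $c$, and then type $b$. Each core and each round uses $O(n)$ vertices. □

## C REFINEMENT

### C.1 The iteration and its invariant

We prove Proposition 4. The algorithm has $P=O(\log^2N)$ steps, grouped into stages. Each stage estimates one edge type.

The *working vertices* consist of the target vertices and one sample block of $n$ vertices per step. A step *owns* its sample block, the cores of its two instruments, and its companions for all working vertices. This requires $O(P^2n)=o(N)$ vertices. Condition on all edges used to construct the instruments.

An edge *belongs* to the first step that owns one of its endpoints. Estimates are computed on *live* edges, which join working vertices not yet owned.

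We describe stages for type $a$; the others are cyclic permutations. Put

$$\xi_j=f_{ij}\odot g_{jk},\qquad w_j=b_{ij}\odot c_{jk},\qquad\widehat w_j=\widehat b_{ij}\odot\widehat c_{jk}.$$

An *initial stage* is the single step $\widehat a_{ik}=\operatorname{avg}_j\xi_j(X_{ijk}-X_{ij^\circ k})$, where $j^\circ$ is an additional companion. A *regular stage* starts from $\widehat a=0$ and applies (3) for $O(\log N)$ steps. We run initial stages for $b$ and $c$, followed by $O(\log N)$ regular stages for $a,b,c,a,\dots$.

By induction, $\widehat z_{uv}=M_{uv}z_{uv}$, where $M_{uv}$ depends only on edges belonging to completed steps. The analysis maintains diagonal matrices $S_v$ and compares the matrices $M$ with

$$D_b=S_iS_j^{-1},\qquad D_c=S_jS_k^{-1},\qquad D_a=S_kS_i^{-1}.$$

Their product is $I$. Put $\Delta=M-D$. We maintain $\|S_v-S_v^\circ\|_F\prec\rho$ for fixed diagonal matrices $S_v^\circ=I+O_\prec(\rho)$.

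An estimate has *level $\eta$* if, on every live edge,

$$|x^\top\Delta y|\le\eta|x||y|\tag{7}$$

with overwhelming probability for each *admissible* pair $x,y$. Admissibility means:

- $x$ does not depend on edges belonging to completed steps of the estimate's stage.
- $y$ depends neither on those edges nor on edges belonging to earlier stages.

Coordinate vectors are admissible, so (7) extends to $x+x'$ for arbitrary $x'$, with $|x|+|x'|_1$ in place of $|x|$. Since $|(S_v-S_v^\circ)x|_1\le\|S_v-S_v^\circ\|_F|x|$, multiplying $x$ by any $D^{\pm1}$ costs only a constant factor.

Within a step, write $F=F_i$ and $G=G_k$ for the conditional matrices of the two instruments. Write $F^s,G^s$ for their rows. These matrices are independent. Their diagonal entries are $1+O_\prec(\rho)$ and their other entries are $O_\prec(n^{-1/2})$. Independence of $f$ and $g$, together with (2), also gives

$$x\cdot\xi_j=(x\odot g_{jk})\cdot f_{ij}\prec|x|$$

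whenever $x$ is independent of the step.

Means below are conditional on all edges except those of the current step that meet the sample block or its companions. Under this conditioning, the summands indexed by $j$ are independent.

### C.2 Initial stages

Here $M=\operatorname{avg}_j\xi_j(w_j-w_{j^\circ})^\top$ has mean $F\odot G$. As $y\cdot(w_j-w_{j^\circ})\prec|y|$, its fluctuation has level $O_\prec(n^{-1/2})$.

The diagonal of $F\odot G$ is entrywise within $O_\prec(n^{-1/2})$ of the diagonal of $\bar F\odot\bar G$. For the off-diagonal part, let $y^{(s)}$ be $G^s\odot y$ with coordinate $s$ set to zero. Then $|y^{(s)}|\prec|y|/\sqrt n$. By (2) and alignment, $F^s\cdot y^{(s)}\prec|y|/n$. The off-diagonal part thus maps $y$ to a vector of norm $O_\prec(\sqrt r|y|/n)$.

Take $S_j^\circ=I$, and choose $S_i^\circ,S_k^\circ$ so that $D_b,D_c$ equal the diagonals of the corresponding matrices $\bar F\odot\bar G$. With $S_v=S_v^\circ$, both initial estimates have level $\eta_0\prec n^{-1/2}$.

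### C.3 Regular stages

Suppose $\widehat b$ and $\widehat c$ have level at most $\eta$, where $N^{-O(1)}\le\eta\le10\eta_0$, and $\widehat c$ is the more recent. Put

$$H=\operatorname{avg}_j(FM_b^\top)\odot(GM_c^\top),\qquad W=F\odot G-HD_a.$$

The matrix $H$ is the mean of $\operatorname{avg}_j\xi_j\widehat w_j^\top$. A step of (3) gives

$$\Delta_a^+=(I-H)\Delta_a+W+Z,\tag{8}$$

where $Z$ is $\operatorname{avg}_j\xi_j(w_j-M_a^\top\widehat w_j)^\top$ minus its mean. Let $x,y$ be admissible for $\Delta_a^+$.

*The bias.* Expanding $M=D+\Delta$ gives

$$-(Wy)_s=\operatorname{avg}_j\Big[\big(D_b^{-1}(G^s\odot y)\big)^\top\Delta_bF^s+\big(D_c^{-1}(F^s\odot y)\big)^\top\Delta_cG^s+\big(D_a(y\odot\Delta_bF^s)\big)^\top\Delta_cG^s\Big].$$

Separate coordinate $s$ of $G^s\odot y$ from the others. By (7), the first term is

$$(\Delta_bF^s)_sy_s+O_\prec\big(\rho\eta|y_s|+\eta|y|/\sqrt n\big).$$

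The second term is analogous.

For the third term, write $\Delta_b$ as its value at the end of its own stage, plus the diagonal change caused by the subsequent update (10). The first part does not depend on the stage of $\widehat c$. It contributes an admissible vector of norm $O(\eta|y|)$ to $y\odot\Delta_bF^s$. The diagonal change has entries $O(\eta)$, so it contributes a vector of $\ell_1$ norm $O(\eta|y|)$. The third term is therefore $O(\eta^2|y|)$.

Define diagonal matrices by

$$(Q_i)_{ss}=\operatorname{avg}_j(\Delta_bF^s)_s,\qquad(Q_k)_{ss}=\operatorname{avg}_j(\Delta_cG^s)_s.$$

The matrix $Q_i$ does not depend on $k$, and $Q_k$ does not depend on $i$. Their entries are bounded by twice the levels of $\widehat b$ and $\widehat c$, respectively. Summing the preceding bounds in squares over $s$, and using $\sqrt r\eta\prec\rho$, gives

$$|(W+Q_i+Q_k)y|\prec\rho\eta|y|.\tag{9}$$

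Taking coordinate vectors for $y$ shows that $\|W\|_F=O(\sqrt r\eta)\prec\rho$. Since $\|F\odot G-I\|\prec\rho$, we obtain $\|I-H\|\prec\rho$.

*The fluctuation.* Suppose $\Delta_a$ has level $\eta'$. We have

$$y\cdot(M_a^\top\widehat w_j-w_j)=\widehat w_j^\top\Delta_ay+\big(D_b^{-1}(y\odot c_{jk})\big)^\top\Delta_bb_{ij}+\big(D_a(y\odot\widehat b_{ij})\big)^\top\Delta_cc_{jk}.$$

Up to the matrices $D$, every test pair here is admissible. Indeed, $b_{ij}$ and $c_{jk}$ belong to the current step, and $M_b$ predates the stage of $\widehat c$. By (7), $\widehat b$ and $\widehat c$ have bounded entries. The display is therefore $O(\sqrt r(\eta'+\eta)|y|)$. Hoeffding's inequality gives

$$x^\top Zy\prec\rho(\eta'+\eta)|x||y|.$$

*Contraction.* The matrix $H$ does not depend on earlier steps of the current stage, so $(I-H)^\top x$ is admissible for $\Delta_a$. By (8), the new level is

$$O_\prec(\rho)(\eta'+\eta)+4\eta.$$

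The starting level is at most $2$. After $O(\log N)$ steps it is at most $10\eta$. In one further step, $\Delta_a^++Q_i+Q_k$ satisfies (7) with constant $O_\prec(\rho\eta)$. Using the matrices $Q$ of this last step, update

$$S_i\leftarrow S_i(I-Q_i)^{-1},\qquad S_k\leftarrow S_k(I-Q_k).\tag{10}$$

The new $D_a$ differs from the old $D_a-Q_i-Q_k$ by a diagonal matrix with entries $O_\prec(\rho\eta)$. Hence $\widehat a$ has level $O_\prec(\rho\eta)$. The levels of $\widehat b$ and $\widehat c$ each grow by a factor of at most $10$.

Consequently, if the two most recent estimates have level $\eta$, then two stages later the two most recent have level $\eta/2$, and the third has level $100\eta$. The total entrywise change in $S_v$ is $O(\eta_0)$, which maintains $\|S_v-S_v^\circ\|_F\prec\rho$.

Every step uses the same bounds, so the logarithmic exponents do not accumulate. Each step multiplies the failure probability by $N^{O(1)}$. The total is

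$$N^{O(P)}e^{-\Omega(\log^4N)}=e^{-\Omega(\log^4N)}.$$

After $O(\log N)$ stages, all three levels are at most $N^{-d-1}$. Since $D_aD_bD_c=I$, the product $\widehat a\odot\widehat b\odot\widehat c$ is entrywise within $N^{-d}$ of $a\odot b\odot c$ on every target cell. This proves Proposition 4. □

*Proof of Theorem 2.* Cover the tensor by polylogarithmically many target subtensors, all containing one fixed subtensor of side $\lfloor n/2\rfloor$. Apply Propositions 3 and 4 to each, and take a union bound. The common subtensor has $\lfloor n/2\rfloor$ vertex-disjoint cells. With overwhelming probability, any two components differ by a fixed positive amount on one of them. Comparison on these cells matches the labels between runs. □

## D RECOVERY FOR SYMMETRIC FACTORS

*Proof of Theorem 5.* Put $\theta=r/\sqrt n$ and $m=\int|z|\,d\nu$. For large $C_0$, every $O_\prec(\theta)$ term below tends to zero. The rule $f_{uv}=\operatorname{sgn}(z_{uv})/m$ is an aligned instrument with empty core and $\bar F=I$. We compute these signs on the working vertices, up to harmless ambiguities.

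*Products of two slices.* Fix distinct $i,i'$. On a reserved $n\times n$ block, let $Z_{jk}=X_{ijk}X_{i'jk}$. Given $a$ and $b$, these entries are independent and $O_\prec(r)$. Their mean is $UV^\top$, where $U$ has rows $b_{ij}\odot b_{i'j}$ and $V$ has rows $a_{ik}\odot a_{i'k}$. Thus $\|Z-UV^\top\|\prec\theta n$.

Both $U$ and $V$ have independent centered entries of variance one. If $\widehat V$ is the right frame of $Z$, then $F=\widehat V^\top V/n$ is within $O_\prec(\theta)$ of an orthogonal matrix. For $j$ outside the block, the corresponding row $Z_{j\cdot}$ gives

$$p_j:=\widehat V^\top Z_{j\cdot}/n=F(b_{ij}\odot b_{i'j})+e_j.\tag{11}$$

Here $e_j$ is centered given $b$. Moreover, $x\cdot e_j\prec\theta|x|$ for $x$ independent of the edges at $j$.

Choose a third index $i''$. Construct $p'_j$ and $p''_j$ for the pairs $(i',i'')$ and $(i'',i)$, using disjoint reserved blocks. For a standard Gaussian vector $g$, taking the expectation over the edges at $j$ gives

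$$\mathbb E\big[(g\cdot p'_j)\,p_jp_j''^\top\big]=F\operatorname{diag}(F'^\top g)F''^\top.$$

The random matrix on the left has norm $O_\prec(r^{3/2})$ and matrix variance $O_\prec(r^2)$. Its average over $n$ fresh vertices is therefore within $O_\prec(\theta)$ of the expectation. Since $|F'^\top g|_\infty\prec1$, we may replace the outer matrices by orthogonal ones at the same cost.

Draw $N^{O(1)}$ vectors $g$. Whenever the top two singular values of the average differ by at least one, retain its top left singular vector $x$. By Fact 2, each retained vector has $F^\top x$ within $O_\prec(\theta)$ of a signed coordinate vector. By Fact 4, every coordinate $t$ occurs. Equation (11) gives

$$x\cdot p_j=\pm B_{ijt}B_{i'jt}+O_\prec(\theta)$$

for all working $j$. The support of $\nu$ avoids zero, so we recover the unordered list of sign vectors $\pm(\operatorname{sgn}(B_{ijt}B_{i'jt}))_j$ exactly.

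*Matching rows.* Fix working vertices $i_0,i_1$. Choose one vector from each of the lists for $(i,i_0)$, $(i,i_1)$, and $(i_0,i_1)$. Their entrywise product is constant if the three labels agree. Otherwise, up to sign, it is a uniformly random sign vector. This matches the labels with overwhelming probability.

We obtain matrices $\widehat B_t$ equal to $\operatorname{sgn}B_{\cdot\cdot t}$ up to row and column signs. Construct $\widehat A_t$ and $\widehat C_t$ in the same way.

*Matching types.* For $i\ne i_0$, consider

$$\operatorname{avg}_{jk}X_{ijk}X_{i_0jk}\,\widehat B_s(i,j)\widehat B_s(i_0,j)\,\widehat A_t(i,k)\widehat A_t(i_0,k).$$

Column signs cancel. With the true sign matrices in place of the estimates, the mean given $a$ and $b$ is

$$\sum_{v=1}^r\big(m^21_{v=s}+O_\prec(n^{-1/2})\big)\big(m^21_{v=t}+O_\prec(n^{-1/2})\big)=m^41_{s=t}+o(1),$$

and the fluctuation is $O_\prec(r/n)$. The statistic therefore matches the labels of $\widehat A$ and $\widehat B$. Its sign reveals their relative sign at $i$, compared with that at $i_0$. Correct these signs, and repeat in the other two modes.

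For each component, the resulting sign on an edge $uv$ is the true sign times $\sigma_u\sigma_v$, for some vertex signs $\sigma$, times a sign depending only on the edge type. The three type signs can be absorbed into $\sigma$, except possibly for one sign common to all types.

The common sign cancels in every product $f\odot g$. The vertex signs multiply each iterate of Appendix C by $\sigma_u\sigma_v$, and so cancel in $\widehat a\odot\widehat b\odot\widehat c$. The output thus equals the output obtained with the true signs. Proposition 4 and the covering argument finish the proof. □

## E THE LOW-DEGREE LOWER BOUND

### E.1 Cumulants and surfaces

Call a list of cells *even* if every edge occurs in it an even number of times. Call it *connected* if its cells are connected through shared edges.

**Lemma 9.** *An even connected list of $q$ cells spans at most $q/2+2$ vertices.*

*Proof.* Pair the occurrences of each edge, and glue the triangles accordingly, respecting endpoints. The result is a closed surface. Choose the pairing with the fewest components.

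If there are several components, some edge occurs in two of them. Take one glued pair of its occurrences from each, and re-pair them crosswise. Cutting one edge does not disconnect a component, because the triangles around an endpoint form a cycle. The re-pairing therefore merges two components, a contradiction.

The surface is connected and has $q$ faces and $3q/2$ edges. Its Euler characteristic is at most two, so it has at most $q/2+2$ vertices. These map onto the vertices of the list. □

Let $T$ be one random component. For a function $h$ of $T$, let $\kappa_m(h)$ be the tensor of joint cumulants

$$\kappa_m(h)_{\tau_1\dots\tau_m}=\operatorname{cum}\big(h,T(\tau_1),\dots,T(\tau_m)\big).$$

Let $K_m$ be the matrix whose row $\tau_0$ is $\kappa_m(T(\tau_0))$, and put $h_*=T(\tau)T(\tau')$. Symmetry and unit variance give

$$K_0=0,\quad K_1=I,\quad\kappa_0(h_*)=\kappa_1(h_*)=0,\quad\kappa_2(h_*)=e_\tau\otimes e_{\tau'}+e_{\tau'}\otimes e_\tau.$$

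**Lemma 10.** *For $m\ge2$, with constants depending only on $\nu$,*

$$\|K_m\|\le m^{O(m)}N^{(m-1)/4},\qquad\|\kappa_m(h_*)\|_F\le m^{O(m)}N^{(m-2)/4}.$$

*Proof.* The moment–cumulant formula bounds every entry by $m^{O(m)}$. An entry of $K_m$ vanishes unless $(\tau_0,\dots,\tau_m)$ is even, by symmetry, and connected, by independence. By Lemma 9, such a list has at most $(m-1)/2$ vertices outside $\tau_0$. Each row thus has at most $m^{O(m)}N^{(m-1)/2}$ nonzero entries. Different rows have disjoint supports, since evenness determines $\tau_0$ from the other cells. This proves the first bound.

For a nonzero entry of $\kappa_m(h_*)$, the list $(\tau,\tau',\tau_1,\dots,\tau_m)$ is even, and each of its connected classes contains $\tau$ or $\tau'$. Lemma 9 bounds its vertex count by $(m+2)/2+4$. Six vertices are fixed, leaving at most $(m-2)/2$ free ones. □

### E.2 Proof of Theorem 6

Regard $f$ as a polynomial in $Z=X/\sqrt r$. Put $f_m=\mathbb E\nabla^mf(Z)$ and $u_m=\|f_m\|_F/\sqrt{m!}$. For $k\le r$ and bounded functions $h_1,\dots,h_k$,

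$$\mathbb E\Big[f\prod_{t=1}^kh_t(T_t)\Big]=\sum_{m_1,\dots,m_k\ge0}r^{-m/2}\Big\langle f_m,\bigotimes_{t=1}^k\frac{\kappa_{m_t}(h_t)}{m_t!}\Big\rangle,\qquad m=\sum_tm_t.\tag{12}$$

Indeed, for $f(Z)=e^{\xi\cdot Z}$ with small $\xi$, both sides equal

$$\mathbb Ee^{\xi\cdot Z}\prod_{t=1}^k\frac{\mathbb E[h_te^{\xi\cdot T/\sqrt r}]}{\mathbb Ee^{\xi\cdot T/\sqrt r}}.$$

Comparing Taylor coefficients in $\xi$ proves (12) for polynomials.

Choose $C_1$ large enough that $D^2/r\le\delta$ and, by Lemma 10,

$$r^{-(m-1)/2}\|K_m\|\le(\delta/D^2)^{m-1}\quad(2\le m\le D),$$

$$r^{-(m-2)/2}\|\kappa_m(h_*)\|_F\le\delta^{m-2}\quad(3\le m\le D).$$

*The norm of $f$.* Define $g_k(\tau_1,\dots,\tau_k)=r^{k/2}\,\mathbb E[f\prod_{t\le k}T_t(\tau_t)]$. The products $\prod_{t\in S}T_t(\tau_t)$ are orthonormal as $S\subseteq\{1,\dots,r\}$ and the cells vary. Bessel's inequality and exchangeability give

$$\mathbb Ef^2\ge\sum_{k\le D}\binom rkr^{-k}\|g_k\|_F^2\ge(1-\delta)\sum_{k\le D}\frac{\|g_k\|_F^2}{k!}.$$

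We have $g_0=f_0$. For $k\ge1$, apply (12). The term with every $m_t=1$ is $f_k$, and terms with some $m_t=0$ vanish. Hence

$$\frac{\|g_k-f_k\|_F}{\sqrt{k!}}\le\sum_{m=k+1}^D\binom{m-1}{k-1}\Big(\frac\delta{D^2}\Big)^{m-k}\sqrt{\frac{m!}{k!}}\,u_m\le\sum_{m>k}\delta^{m-k}u_m.$$

As a sequence in $k$, the right side has Euclidean norm at most $\delta|u|/(1-\delta)\le2\delta|u|$. Therefore

$$\mathbb Ef^2\ge(1-\delta)(1-2\delta)^2|u|^2.$$

*The correlation.* Equation (12) with $k=1$ gives

$$|\mathbb E[f\Theta]|=r\,|\mathbb E[fh_*(T_1)]|\le u_2+\sum_{m\ge3}\delta^{m-2}u_m\le\frac{|u|}{\sqrt{1-\delta^2}}.$$

For $\delta\le1/4$, the last two displays imply $(\mathbb E[f\Theta])^2\le(1+20\delta)\,\mathbb Ef^2$. Since $\mathbb E\Theta^2=r$, completing the square gives $\mathbb E(f-\Theta)^2\ge r-1-20\delta$. □

## F IDENTIFIABILITY IN THE HARD RANGE

*Proof of Proposition 7.* We first bound the rank of the Jacobian $J$ of (1) on a cube of side $q\in\{\lfloor N/2\rfloor,N\}$. Evaluate it at independent uniform signs.

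Up to sign changes, the diagonal block of $J^\top J$ for one component is the Gram matrix of the map $(f,g,h)\mapsto f_{ik}+g_{ij}+h_{jk}$. It has rank $3q^2-3q+1$, and its nonzero eigenvalues lie in $\{q,2q,3q\}$.

The part of $J^\top J$ between different components has norm $O_\prec(\sqrt{rq})=o(q)$, by matrix Bernstein:

- Its $(a,a)$ part is a direct sum of the matrices $\sum_j(w_jw_j^\top-I)$, where $w_j=b_{ij}\odot c_{jk}$.
- Its $(a,b)$ part is a direct sum over $i$ of matrices with blocks $\operatorname{diag}(b_{ij})(c_{jk}c_{jk}^\top-I)\operatorname{diag}(a_{ik})$. Given $a$ and $b$, these blocks are independent and centered, with second moment $(r-1)I$.

The other parts are symmetric. Thus $J$ generically has rank $r(3q^2-3q+1)$, the number of parameters modulo rescaling. At such points with nonzero entries, the tensor locally determines its components (Anonymous, 2026, proof of Theorem 3).

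Let $\mathcal U$ consist of the entrywise-nonzero factors at which this rank is attained on the whole cube and on all subcubes of side $\lfloor N/2\rfloor$, and whose tensor is a smooth point of the Zariski closure of the model. This is a nonempty Zariski-open set, so it has probability one.

Suppose two points of $\mathcal U$ have the same tensor, with components $T_t$ and $T'_s$. Their neighborhoods parameterize the same manifold. Each $T'_s$ is therefore locally an analytic function of the first set of factors, with $\sum_sT'_s=\sum_tT_t$ identically.

On each subcube of side $\lfloor N/2\rfloor$, local uniqueness makes $T'_s$ depend only on the edges of that subcube. Take two subcubes meeting only in a cell $\tau$. Then $T'_s(\tau)$ depends only on the three edges of $\tau$. By invariance under rescaling, it depends only on $(T_t(\tau))_t$.

The alternating sum of $\log|T'_s|$ over any $2\times2\times2$ subcube is zero. Two edges of $\tau$ lie together in no other cell. Differentiating along two such edges therefore shows that $\log|T'_s(\tau)|$ is affine in $(\log|T_t(\tau)|)_t$.

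Distinct exponentials are linearly independent, so the identity $\sum_sT'_s(\tau)=\sum_tT_t(\tau)$ forces $T'_s(\tau)=T_{\pi_\tau(s)}(\tau)$ for a permutation $\pi_\tau$. Differentiating the alternating sum along an edge shared by $\tau$ and $\tau'$ gives $\pi_\tau=\pi_{\tau'}$. The permutation is constant, and the two sets of components coincide. □
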